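\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Fi}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{\textbf{Information Theoretic Limits for Recovering Deep Generative Networks: The Cost of Depth Is Super-Exponential}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to recover the parameters of a fully-connected generative network with $d$ layers of width $p$, weight matrices of rank at most $r$, and Gaussian noise in every layer. Around every network with contractive layers, whatever its activation function, recovery needs $\exp(\Omega(d\,(dp)^{1/r}))$ samples. The exponent $1+1/r$ of the depth is optimal: we construct ReLU networks whose Fisher information is at least $\exp(-O(d^{1+1/r}))$ in every direction. We also determine the largest possible mutual information between the parameters of a contractive ReLU network and $n$ samples. For fixed width and bounded biases it is $\Theta(\log n\cdot\min\{d,(\log n)^{r/(r+1)}\})$. To our knowledge, these are the first lower bounds for this model that grow faster than exponentially in the depth.
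\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Generalization bounds show that, once the product of the spectral norms is controlled, a deep network can be used for prediction with a number of samples polynomial in its depth (Bartlett et al, 2017), (Neyshabur et al, 2018). Much less is known about recovering its parameters. Yang and Honorio (2020) proposed to study this question in a backwards generative network, where a label passes through $d$ noisy layers to produce the input. They bounded the mutual information between the parameters and the data, and deduced that exact recovery needs $\Omega(dr\log r+p)$ samples.

Their activation is the identity. As they point out, many parameter values then give the same distribution, so no sample size recovers them. The actual cost of depth can only be seen with a nonlinear activation. A noisy contractive chain forgets its early layers exponentially fast, which suggests a cost of $\exp(\Theta(d))$. We show that this guess is too optimistic for every such network.

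\paragraph{Contribution.}
We prove that $\exp(\Omega(d\,(dp)^{1/r}))$ samples are necessary around every contractive network, and around every network with bounded activation and bounded weights (Theorem~\ref{thm:lower}). We construct ReLU networks at which this dependence on $d$ is attained (Theorem~\ref{thm:upper}). The exponent $1+1/r$ governs the spectrum of the Fisher information: its $j$-th eigenvalue is at most $\exp(-\Omega(j^{1+1/r}))$ at any depth, and for random ReLU networks and $j<d/2$ this is tight up to a logarithm in the exponent (Theorem~\ref{thm:spectrum}). Finally, we find the order of the maximal mutual information, and with it the logarithm of the size of the largest class that $n$ samples can recover exactly (Theorem~\ref{thm:capacity}).

\section{Preliminaries}

\subsection{A backwards generative neural network}

Let $\phi:\R\to\R$ act elementwise. The parameter is $\theta=(w_0,W_1,b_1,\dots,W_d,b_d)$, with $W_l\in\R^{p\times p}$ and $w_0,b_l\in\R^p$. One sample $(x,y)\sim\mathbb{P}_\theta$ is generated by
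\begin{align}\label{eq:model}
\begin{split}
y&\sim\text{Uniform}\{-1,+1\},\qquad z_0=yw_0+\xi_0,\\
z_l&=W_l\,\phi(z_{l-1})+b_l+\xi_l\quad(1\le l\le d),\qquad x:=z_d,
\end{split}
\end{align}
where the $\xi_l$ are independent $N(0,I_p)$ vectors. With $\phi(z)=z$ and $b_l=0$ this is the model of (Yang and Honorio, 2020). In general it is a nonlinear Gaussian belief network (Frey and Hinton, 1999), a special case of the deep latent Gaussian models of (Rezende et al, 2014). A noise level $\sigma$ reduces to \eqref{eq:model} on dividing all layers by $\sigma$. This rescales the biases and preserves the Lipschitz constant of $\phi$.

\subsection{Minimax framework}

Nature chooses $\theta$, and a decoder $\hat\theta$ sees a dataset $S$ of $n$ independent samples from $\mathbb{P}_\theta$. We use three measures of difficulty.

The first is the probability that $|\hat\theta(S)-\theta|\ge\eps$. We bound it near an arbitrary network, so that the bound cannot be blamed on a few degenerate ones.

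The second is the Fisher information matrix $\Fi(\theta)$ of one sample, with respect to all entries of $\theta$. Its eigenvalues are $\lambda_1(\theta)\ge\lambda_2(\theta)\ge\cdots$.

The third is the mutual information $\mathbb{I}(\theta;S)$ when $\theta$ is drawn from a prior. It controls exact recovery. We call a finite class $\G$ \emph{recoverable} if some decoder has $P(\hat\theta(S)\ne\theta)\le 1/2$ for $\theta\sim\text{Uniform}(\G)$.

\section{Information-Theoretic Sample Complexity Bounds}

\subsection{Notation for the theorems}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|W\|$ for the spectral norm, and $\|g\|_q$ for the $L^q$ norm of a random variable. Singular values are $s_1\ge s_2\ge\cdots$, and $\He_k$ is the monic Hermite polynomial for $N(0,1)$. Positive constants $c,C$ may change from line to line and never depend on $d$ or $n$. We use the following restrictions, where $1\le r\le p$ and $0<\rho<1$.

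\smallskip
Restriction \textbf{A1}: every $W_l$ has rank at most $r$.

Restriction \textbf{A2}: $\phi$ is $1$-Lipschitz and $\|W_l\|\le\rho$ for every $l$.

Restriction \textbf{A2$'$}: $|W_l\phi(z)|\le R$ for every $l$ and $z$.
\smallskip

Restriction \textbf{A2$'$} covers the sigmoid and tanh with weights of any bounded size. For $B\ge1$, let $\F_d$ be the class of depth-$d$ parameters that satisfy \textbf{A1}, \textbf{A2} and $|w_0|,|b_l|\le B$.

\subsection{Main Theorems}

\begin{theorem}[Sample complexity lower bound around every network]\label{thm:lower}
Let $\theta$ satisfy \textbf{A1} and either \textbf{A2} or \textbf{A2$'$}. There are $c,C$, depending only on $r$ and on $\rho$ or $R$, such that the following holds when $d\ge3$ and $dp\ge C$. For every $\eps\in(0,1]$ there is a unit vector $\Delta$, which changes only biases, such that if
$$n\le \eps^{-2}\exp\big(c\,d\,(dp)^{1/r}\big),$$
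then
$$\inf_{\hat\theta}\ \max_{\theta'\in\{\theta+\eps\Delta,\ \theta-\eps\Delta\}}P_{S\sim\mathbb{P}_{\theta'}^n}\big(|\hat\theta(S)-\theta'|\ge\eps\big)\ge\frac13 .$$
\end{theorem}

\begin{theorem}[The exponent $1+1/r$ is attained]\label{thm:upper}
Let $\phi$ be the ReLU, $p=r$ and $\rho\le1/50$. For every $d$ there is a network $\theta^*$, with each $W_l$ equal to $\rho$ times an orthogonal matrix and $|w_0|,|b_l|\le Cd^{(1+1/r)/2}$, such that
$$\lambda_{\min}(\Fi(\theta^*))\ge\exp(-Cd^{1+1/r}).$$
For every unit vector $\Delta$ and all small enough $\eps$, the networks $\theta^*\pm\eps\Delta$ can be told apart with error probability $1/10$ from $\eps^{-2}\exp(Cd^{1+1/r})$ samples. Here $C$ depends only on $r,\rho$.
\end{theorem}

\paragraph{Remark 1}
Theorem~\ref{thm:lower} places no restriction on the biases, so it applies to $\theta^*$. All weights and biases are locally identifiable there, and the local sample complexity is $\eps^{-2}\exp(\Theta(d^{1+1/r}))$. Low rank makes the dependence on depth worse. For rank one the lower bound is $\exp(\Omega(d^2p))$.

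\medskip
In the next two theorems the biases are bounded, and constants may depend on $p,r,\rho,B,\phi$.

\begin{theorem}[Spectrum of the Fisher information]\label{thm:spectrum}
(a) For every $d$, every $\theta\in\F_d$ and every $j$,
$$\lambda_j(\theta)\le C\exp(-c\,j^{1+1/r}).$$
(b) Let $\phi$ be the ReLU and $|w_0|\le B$. Let $W_l=\rho X_lY_l^\top$, where the $X_l,Y_l$ are independent and uniform in the spectral unit ball of $\R^{p\times r}$. Let the biases be all zero, or independent and uniform in the ball of radius $B$. Then for $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\lambda_j(\theta)\ge\exp\big(-C\,j^{1+1/r}\log(2j/\delta)\big)\qquad\text{for all }j<d/2 .$$
\end{theorem}

\paragraph{Remark 2}
By eigenvalue interlacing, part (a) passes to every submodel. Suppose the biases are known to be zero and only the rank-$r$ weights are estimated. There are at least $d$ free parameters, so some direction has information at most $C\exp(-cd^{1+1/r})$.

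\begin{theorem}[Mutual information and exact recovery]\label{thm:capacity}
Let $\phi$ be the ReLU. For all $d\ge1$ and $n\ge C$, both
$$\sup_{\text{priors on }\F_d}\mathbb{I}(\theta;S)\qquad\text{and}\qquad\max\{\log|\G|:\ \G\subseteq\F_d\text{ recoverable}\}$$
lie between two constant multiples of
$$\log n\cdot\min\big\{d,\ (\log n)^{r/(r+1)}\big\}.$$
The upper bounds hold for every $1$-Lipschitz activation.
\end{theorem}

\paragraph{Remark 3}
A regular model with $P$ parameters has mutual information about $\frac P2\log n$ (Clarke and Barron, 1990). In this sense $n$ samples resolve only $O((\log n)^{r/(r+1)})$ parameters of a network of any depth. Solving $(\log n)^{r/(r+1)}=d$ gives $n=\exp(d^{1+1/r})$ again.

\subsection{Construction of $\theta^*$}\label{sec:construction}

Put $K=\lceil d^{1/r}\rceil$ and $J=K^{r-1}$. Choose orthogonal $r\times r$ matrices $O^{(0)},\dots,O^{(J-1)}$ whose $rJ$ columns span lines at pairwise angles at least $c/K$. For $r=1$ there is only one line. For $r\ge2$ the matrices can be chosen one at a time. A column of a Haar matrix lies within angle $c/K$ of a given line with probability $O((c/K)^{r-1})$, and there are at most $r^2J$ such events to avoid. Let $\mathcal{V}$ be the set of these columns.

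Set $O_l=O^{(l\bmod J)}$ for $0\le l<d$, set $O_d=I$, and let
$$W_l=\rho\,O_l^\top O_{l-1},\qquad \sigma_l^2=1+\rho^2+\dots+\rho^{2l}.$$
If $\phi$ were the identity, then $z_l$ given $y=1$ would have covariance $\sigma_l^2I$. Choose $w_0$ and the $b_l$ so that its mean would be $\beta\sigma_l(1,\dots,1)$ for $l<d$, and $0$ for $l=d$. Here $\beta^2=C_0Kd$ for a large constant $C_0$.

\subsection{Proof Sketch}

\subsubsection{Proof sketch of the impossibility results}

Exponential forgetting bounds the top singular value of the channel from the early layers to the data. We bound all of its singular values.

\begin{lemma}[Data processing outside a few directions]\label{lem:key}
Assume \textbf{A1} and either \textbf{A2} or \textbf{A2$'$}. Let $1\le h\le d$ and $m\ge1$. The square-integrable functions $g$ of $(y,z_0,\dots,z_{h-1})$ have a closed subspace of codimension at most $2(m-1)$ on which
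$$\big\|\E[g\mid x,y]\big\|_2\le C\big(Ce^{-cm^{1/r}}\big)^{d-h}\|g\|_4 .$$
The constants depend only on $r$ and on $\rho$ or $R$.
\end{lemma}

The first half of the network has about $dp/2$ biases. Some joint change of them therefore avoids the $m\approx dp/4$ directions that the second half transmits best for each label. On average, each remaining layer damps this change by a factor $\exp(-c(dp)^{1/r})$.

\subsubsection{Proof sketch of the matching bounds}

At $\theta^*$ a neuron is rarely off. Up to a negligible error, the law of $x$ is a Gaussian plus one correction for each neuron. A neuron in layer $l$ acts along a line of $\mathcal V$, at scale $\rho^{d-l}$. Polynomials of degree $O(K)$ separate the lines, and $O(K)$ further degrees separate the at most $K$ scales on each line. The total cost is $\rho^{-O(Kd)}$, which gives Theorem~\ref{thm:upper}.

With bounded biases the network is far from linear, and we use a determinant instead.

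\begin{lemma}[A determinant at weak coupling]\label{lem:det}
Let $\phi$ be the ReLU and $1\le m<d$. Fix all but the last $m+1$ layers of a network in $\F_d$. Give those layers zero biases and weights $\eps\diag(O_l,0)$, $1\le l\le m+1$, with orthogonal $O_l\in\R^{r\times r}$. One can choose the $O_l$, $m$ orthonormal directions in the biases of these layers, and a vector $H(x)$ of $m$ polynomials $\He_\alpha(x)/\sqrt{\alpha!}$ of degree at most $Cm^{1/r}$, with the following property. The Jacobian $\J$ of $\E[H(x)\mid y=1]$ along those directions satisfies
$$\det\J=a\,\eps^{N}+O(\eps^{N+1}),\qquad N\le Cm^{2+1/r},\qquad|a|\ge\exp(-Cm^{2+1/r}).$$
\end{lemma}

The determinant is holomorphic in the weights. Cartan's estimate transfers the bound from $\eps\to0$ to weights of constant size, and then to random weights. This gives the remaining halves of Theorems~\ref{thm:spectrum} and~\ref{thm:capacity}.

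\section{Comparison with Existing Bounds}

Theorem 3.1 of (Yang and Honorio, 2020) gives $\Omega(dr\log r+p)$ for a non-identifiable linear class, from a bound on $\mathbb{I}(\theta;S)$ that is linear in $n$. For $\F_d$ the mutual information is polylogarithmic in $n$, and the logarithm of the sample complexity is already superlinear in $d$.

Strong data processing inequalities quantify how a noisy chain loses its input (Evans and Schulman, 1999), (Polyanskiy and Wu, 2016). In our setting such arguments give $\exp(\Omega(d))$ samples. Loss of Fisher information across layers is discussed in (Zheng et al, 2018). For one-layer ReLU generators, (Wu et al, 2019) give an algorithm and a lower bound exponential in the squared size of a negative bias. The identifiability results of (Kivva et al, 2022), (Lee and Gu, 2025) and (Wu, 2026) concern other deep generative models and address whether recovery is possible at all.

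For the mutual information, parameter counting gives $O(d\log n)$. Discarding the forgotten layers gives $O(\log^2n)$. The entropy of $r$-dimensional Gaussian mixtures gives $O(\log^{r+1}n)$ (Ghosal and van der Vaart, 2001), (Saha and Guntuboyina, 2020). The true order at large depth, $(\log n)^{2-1/(r+1)}$, is smaller than all three for every $r$.

The closest ideas come from outside deep learning. Mixtures of many Gaussians in low dimension can be exponentially close (Moitra and Valiant, 2010), (Anderson et al, 2014), which is the one-layer form of our estimate. Iterated smoothing is a known source of instability in inverse problems (Koch et al, 2021). Vandermonde structure in Fisher matrices appears in (Waterfall et al, 2006). Our use of the Borsuk--Ulam theorem follows (DeVore et al, 1989).

Our results have three limits. The rank is fixed, and Theorem~\ref{thm:lower} applies only once $dp$ exceeds a constant that depends on it. Theorem~\ref{thm:upper} is local, and for random networks we do not determine the smallest eigenvalue. Unbounded activations with spectral norm exactly one are not covered.

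\section*{References}
{\small\parindent=0pt\parskip=2pt
J. Anderson, M. Belkin, N. Goyal, L. Rademacher, J. Voss (2014). The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. COLT.

P. Bartlett, D. Foster, M. Telgarsky (2017). Spectrally-normalized margin bounds for neural networks. NeurIPS.

B. Clarke, A. Barron (1990). Information-theoretic asymptotics of Bayes methods. IEEE Trans. Inf. Theory.

R. DeVore, R. Howard, C. Micchelli (1989). Optimal nonlinear approximation. Manuscripta Math.

W. Evans, L. Schulman (1999). Signal propagation and noisy circuits. IEEE Trans. Inf. Theory.

B. Frey, G. Hinton (1999). Variational learning in nonlinear Gaussian belief networks. Neural Computation.

S. Ghosal, A. van der Vaart (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. Ann. Statist.

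A. Horn (1950). On the singular values of a product of completely continuous operators. PNAS.

B. Kivva, G. Rajendran, P. Ravikumar, B. Aragam (2022). Identifiability of deep generative models without auxiliary information. arXiv:2206.10044.

H. Koch, A. R\"uland, M. Salo (2021). On instability mechanisms for inverse problems. Ars Inveniendi Analytica.

S. Lee, Y. Gu (2025). Deep discrete encoders. arXiv:2501.01414.

B. Ya. Levin (1996). Lectures on Entire Functions. AMS.

A. Moitra, G. Valiant (2010). Settling the polynomial learnability of mixtures of Gaussians. FOCS.

B. Neyshabur, S. Bhojanapalli, N. Srebro (2018). A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. ICLR.

Y. Polyanskiy, Y. Wu (2016). Dissipation of information in channels with input constraints. IEEE Trans. Inf. Theory.

D. Rezende, S. Mohamed, D. Wierstra (2014). Stochastic backpropagation and approximate inference in deep generative models. ICML.

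S. Saha, A. Guntuboyina (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. Ann. Statist.

J. Waterfall et al (2006). Sloppy-model universality class and the Vandermonde matrix. Phys. Rev. Lett.

P. Wu (2026). Beyond ICA: identifiability by symmetry breaking. arXiv:2607.23182.

S. Wu, A. Dimakis, S. Sanghavi (2019). Learning distributions generated by one-layer ReLU networks. arXiv:1909.01812.

X. Yang, J. Honorio (2020). Information theoretic lower bounds for feed-forward fully-connected deep networks. arXiv:2007.00796.

Y. Yang, A. Barron (1999). Information-theoretic determination of minimax rates of convergence. Ann. Statist.

H. Zheng, J. Yao, Y. Zhang, I. Tsang (2018). Degeneration in VAE: in the light of Fisher information loss. arXiv:1802.06677.
\par}

\appendix
\section{Detailed proofs}

We first study one layer, then compose layers to prove Lemmas~\ref{lem:key} and~\ref{lem:det}, and then prove the theorems. The standard Gaussian density is $\gamma$.

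\subsection{One hidden layer}

\subsubsection{Singular values of a layer}

Condition on $y$. For $l\ge1$ choose $U_l\in\R^{p\times r}$ with orthonormal columns whose span contains the range of $W_l$. Put
$$u_l=U_l^\top W_l\phi(z_{l-1}),\qquad v_l=u_l+U_l^\top\xi_l,\qquad \xi_l^\perp=(I-U_lU_l^\top)\xi_l .$$
Then $z_l=b_l+U_lv_l+\xi_l^\perp$, and $\xi_l^\perp$ is independent of $v_l$ and the earlier layers. So $(v_l)$ is a Markov chain in $\R^r$, with $u_{l+1}=F_l(v_l,\xi_l^\perp)$. Under \textbf{A2} the map $F_l$ is $\rho$-Lipschitz in each argument.

Starting at any layer from any center $\bar v$, define $\bar v_{l+1}=\E F_l(\bar v_l,\xi_l^\perp)$. From now on we subtract $\bar v_l$ from $u_l$ and $v_l$. Then
\begin{equation}\label{eq:drift}
|u_{l+1}|\le\rho|v_l|+Z_l,\qquad \E e^{\kappa Z_l^2}\le2,
\end{equation}
where $Z_l=|F_l(\bar v_l,\xi_l^\perp)-\bar v_{l+1}|$ is independent of $v_l$. Gaussian concentration in each of the $r$ coordinates gives $\kappa=\kappa(r)>0$. Under \textbf{A2$'$}, \eqref{eq:drift} holds with $\rho=1/2$ and $Z_l=2R$.

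Let $\Hs=L^2(\R^r,e^{a|v|^2}dv)$ and $\Phi(u)=\gamma(\cdot-u)$. The operator taking the density of $v_{l-1}$ to that of $v_l$ is
$$T_lf=\int\E[\Phi(u_l)\mid v_{l-1}=v]\,f(v)\,dv .$$

\begin{lemma}\label{lem:one}
For every small enough $a>0$, the operator $T_l:\Hs\to\Hs$ satisfies $s_i(T_l)\le Ce^{-ci^{1/r}}$ for all $i$. The constants depend only on $a,r,\rho,\kappa$.
\end{lemma}

\begin{proof}
Put $a_1=a/\sqrt\rho$. Take $a$ so small that $a/(1-a)<a_1\le\min\{1,(1-\rho)\kappa\}$. A Gaussian integral gives $\|\Phi(u)\|_\Hs^2=Ce^{a|u|^2/(1-a)}$, and $\|\Phi(su)\|_\Hs^2\le Ce^{|s|^2|u|^2}$ for complex $s$.

Let $\Pi_k$ be the orthogonal projection onto the partial derivatives of $\gamma$ of order less than $k$. Its rank is at most $k^r$. Expand $s\mapsto\Phi(su)$ in a Taylor series and use Cauchy's estimate on $|s|=2$. This gives $\|(I-\Pi_k)\Phi(u)\|_\Hs^2\le C4^{-k}e^{4|u|^2}$. Take the geometric mean of this bound and $\|\Phi(u)\|_\Hs^2$, with weight $\tau=(a_1-a/(1-a))/4$ on the former:
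$$\|(I-\Pi_k)\Phi(u)\|_\Hs^2\le C4^{-\tau k}e^{a_1|u|^2}.$$
By \eqref{eq:drift} and convexity, $|u_l|^2\le\rho|v_{l-1}|^2+Z_{l-1}^2/(1-\rho)$. The squared Hilbert--Schmidt norm of $(I-\Pi_k)T_l$ is therefore at most
$$C4^{-\tau k}\int\E\big[e^{a_1|u_l|^2}\mid v_{l-1}=v\big]e^{-a|v|^2}dv\le C4^{-\tau k}\int e^{-(1-\sqrt\rho)a|v|^2}dv .$$
Thus $s_{k^r+1}(T_l)\le C2^{-\tau k}$ for every $k\ge0$.
\end{proof}

\subsubsection{Moments of a ReLU neuron}

For $\xi\sim N(0,1)$ and $i,j\ge0$, with $0^0=1$, define
$$M_{ij}=\frac{\E[(\xi^+)^i\He_j(\xi)]}{\sqrt{i!\,j!}},\qquad \psi_i=\frac{d}{d\tau}\Big|_{\tau=0}\frac{\E(\xi^++\tau)^i}{\sqrt{i!}} .$$
Let $D_k=\det(M_{ij})_{0\le i,j<k}$, with $D_0=1$.

\begin{lemma}\label{lem:minors}
We have $e^{-Ck^2}\le D_k\le1$. Hence $M=L\,\diag(D_{i+1}/D_i)\,U$, with $L$ unit lower triangular and $U$ unit upper triangular. Moreover, $t_k:=(L^{-1}\psi)_k$ satisfies $|t_k|\ge e^{-Ck^2}$ for $k\ge1$.
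\end{lemma}

\begin{proof}
Let $\xi\sim N(0,I_k)$ and let $V$ be the Vandermonde determinant. Andr\'eief's identity gives
$$D_k=\E[V(\xi^+)V(\xi)]\,/\,\E V(\xi)^2 .$$
Since the ReLU is monotone and $1$-Lipschitz, $0\le V(\xi^+)V(\xi)\le V(\xi)^2$. The density proportional to $V^2\gamma$ is the eigenvalue law of the Gaussian unitary ensemble. By the standard bound on the norm of that ensemble, it gives mass at least $1/2$ to $\{\max_i|\xi_i|\le C_1\sqrt k\}$. On this set, shifting all coordinates by $(C_1+1)\sqrt k$ lowers the density by a factor of at most $e^{Ck^2}$. So the mass $\pi_k$ of $\{\min_i\xi_i\ge\sqrt k\}$ is at least $e^{-Ck^2}$, and $\pi_k\le D_k\le1$.

The determinant of the columns $M_{\cdot0},\dots,M_{\cdot,k-1},\psi$ on rows $0,\dots,k$ equals $D_kt_k$. For $k=1$ it equals $1$. Gaussian integration by parts shows that $\psi-M_{\cdot1}$ is $1/2$ in row $1$ and zero elsewhere. So for $k\ge2$ the determinant is, up to sign, half the minor of $M$ on rows $0,2,\dots,k$ and columns $0,\dots,k-1$. By Andr\'eief's identity this minor is
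$$\frac{\E\big[V(\xi^+)V(\xi)\sum_i\prod_{j\ne i}\xi_j^+\big]}{\sqrt{k!}\ \E V(\xi)^2}\ \ge\ \frac{k^{(k+1)/2}}{\sqrt{k!}}\,\pi_k\ \ge\ \pi_k .\qedhere$$
\end{proof}

\subsection{General $d$ hidden layers}

\subsubsection{Proof of Lemma~\ref{lem:key}}

Let $T=T_d\cdots T_{h+1}$. Compact operators satisfy $\prod_{i\le m}s_i(AA')\le\prod_{i\le m}s_i(A)s_i(A')$ (Horn, 1950). Since $\frac1m\sum_{i\le m}i^{1/r}\ge m^{1/r}/2$, Lemma~\ref{lem:one} gives
\begin{equation}\label{eq:horn}
s_m(T)\le\Big(\prod_{i\le m}s_i(T)\Big)^{1/m}\le\big(Ce^{-cm^{1/r}}\big)^{d-h}.
\end{equation}

Condition on $y$, and start the centering at layer $1$ from the mean of $u_1$. By \eqref{eq:drift}, $|u_{l+1}|\le\rho|u_l|+|U_l^\top\xi_l|+Z_l$, so the sub-Gaussian norms of the $|u_l|$ are bounded by a constant. For small $a$ this gives $\E\|\Phi(u_h)\|_\Hs^2\le C$. Hence $f_g:=\E[g\,\Phi(u_h)]$ satisfies $\|f_g\|_\Hs\le C\|g\|_2$.

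The signed measure $\E[g\,;v_d\in\cdot\,]$ has density $Tf_g$, and $x$ consists of $v_d$ and independent noise. By the Cauchy--Schwarz inequality,
$$\|\E[g\mid x]\|_1=\|Tf_g\|_{L^1(dv)}\le C\|Tf_g\|_\Hs .$$
Require $f_g$ to be orthogonal to the top $m-1$ right singular vectors of $T$, for both values of $y$. These are $2(m-1)$ continuous linear conditions, and under them $\|\E[g\mid x,y]\|_1\le C(Ce^{-cm^{1/r}})^{d-h}\|g\|_2$. The lemma follows from $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$ and $\|\E[g\mid x,y]\|_4\le\|g\|_4$. \qed

\subsubsection{Proof of Lemma~\ref{lem:det}}

Condition on $y=1$. Number the last layers $1,\dots,m+1$, and keep only the first $r$ coordinates of each layer. Take $O_{m+1}=I$. For $1\le l\le m$, replace $\phi(z_l)$ by $\phi(z_l)+\tau_le_1$. This is the same as moving $b_{l+1}$ by $\eps\tau_l$ in the unit direction $O_{l+1}e_1$. These are our $m$ directions.

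\emph{A recursion for moments.} For multi-indices $\alpha\in\mathbb N^r$, let $\mu_l(\alpha)=\E(\phi(z_l)+\tau_le_1)^\alpha/\sqrt{\alpha!}$, with $\tau_0=0$. Let $A_l$ be the matrix with the $l+1$ columns $\mu_l,\partial_{\tau_1}\mu_l,\dots,\partial_{\tau_l}\mu_l$ at $\tau=0$.

The function $u\mapsto\E\phi(u+\xi)^\alpha/\sqrt{\alpha!}$ is smooth with polynomially bounded derivatives. Its Taylor series is $\sum_{\alpha'}M^{\otimes r}_{\alpha\alpha'}u^{\alpha'}/\sqrt{\alpha'!}$. Therefore, as formal power series in $\eps$,
\begin{equation}\label{eq:rec}
A_l=\big[\,M^{\otimes r}R_l\,\diag(\eps^{|\alpha|})\,A_{l-1},\ \ \psi^0+O(\eps)\,\big],\qquad \psi^0=\psi\otimes M_{\cdot0}\otimes\dots\otimes M_{\cdot0}.
\end{equation}
Here $R_l$ is the action of $O_l$ on moments. To describe it, identify $E_k=\operatorname{span}\{\mathbf e_\alpha:|\alpha|=k\}$ isometrically with the symmetric $k$-tensors, so that $(u^\alpha/\sqrt{\alpha!})_{|\alpha|=k}$ becomes $u^{\otimes k}/\sqrt{k!}$. Then $R_l$ acts on $E_k$ as the orthogonal map $O_l^{\otimes k}$.

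\emph{Leading terms.} Call a set of $l$ multi-indices \emph{minimal} if its total degree takes the least possible value $\deg(l)$. Put $N_l=\deg(1)+\dots+\deg(l)$. By \eqref{eq:rec}, the Cauchy--Binet formula and induction, the wedge product of the columns of $A_l$ is $\eps^{N_l}(\omega_l+O(\eps))$, where
$$\omega_l=(M^{\otimes r}R_l\,\bar\omega_{l-1})\wedge\psi^0 .$$
Here $\bar\omega$ is the part of $\omega$ supported on minimal sets, matrices act on every factor of a wedge, and $\bar\omega_0=\mathbf e_0$.

Let $n_k=\#\{\alpha:|\alpha|<k\}$. At step $l$ choose $k\ge1$ with $n_k\le l<n_{k+1}$, so that $k\le Cm^{1/r}$. A minimal set of size $l$ or $l+1$ consists of all indices of degree below $k$ and some of degree $k$. Inductively, $\bar\omega_{l-1}=\mathbf e_{<k}\wedge w$. Here $\mathbf e_{<k}$ is the wedge of the basis vectors of degree below $k$, and $w$ is a multiple of a wedge of $l-n_k<\dim E_k$ vectors of $E_k$.

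By Lemma~\ref{lem:minors}, $M^{\otimes r}=L^{\otimes r}\,\Lambda\,U^{\otimes r}$ with $\Lambda$ diagonal. The matrix $U^{\otimes r}$ adds only terms of lower degree, so it fixes $\mathbf e_{<k}\wedge R_lw$. The matrix $L^{\otimes r}$ adds only terms of higher degree, so it does not change minimal parts. Since $M_{\cdot0}$ is the first column of $L$, the degree-$k$ part of $(L^{\otimes r})^{-1}\psi^0$ is $t_ke_1^{\otimes k}$. Hence
\begin{equation}\label{eq:wedge}
\bar\omega_l=\pm\,t_k\Big(\prod_{|\alpha|<k}\Lambda_\alpha\Big)\ \mathbf e_{<k}\wedge(\Lambda R_lw)\wedge e_1^{\otimes k},
\end{equation}
which has the form required for the next step.

\emph{Size of the leading term.} The product in \eqref{eq:wedge} telescopes into at most $rk^{r-1}$ factors $D_i$ with $i\le k$. It is thus at least $\exp(-Ck^{r+1})$. On $E_k$ the entries of $\Lambda$ lie between $e^{-Ck^2}$ and $e^{Ck^2}$. Also $\dim E_k\le(k+1)^{r-1}$, and $e_1^{\otimes k}$ is an eigenvector of $\Lambda$. So
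$$|\bar\omega_l|\ge\exp(-Ck^{r+1})\,|\bar\omega_{l-1}|\cdot\operatorname{dist}\big((O_l^\top e_1)^{\otimes k},\ \operatorname{span}w\big).$$
Take a unit tensor $f\in E_k$ orthogonal to the span of $w$. One of its entries is at least $r^{-k/2}$ in size. By polarization, some unit vector $v$ has $|\ip{f}{v^{\otimes k}}|\ge(e\sqrt r)^{-k}$. Choose $O_l$ with first row $v$. After $m$ steps,
$$|\bar\omega_m|\ge\exp(-Cm^{2+1/r}).$$

There are at most $e^{Cm}$ minimal sets of size $m+1$, so one of them, $I$, has a coefficient of this size. It contains $0$, and row $0$ of $A_m$ is $(1,0,\dots,0)$. Finally, $\E\He_\alpha(x)/\sqrt{\alpha!}=\eps^{|\alpha|}\mu_m(\alpha)$. Let $H$ consist of these polynomials for $\alpha\in I\setminus\{0\}$. The claim holds with $N=N_{m+1}-m$. \qed

\subsection{Proof of main theorems}

\subsubsection{Some information-theoretic and analytic facts}

Let $\Hel^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use the following standard facts.

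\textbf{(F1)} If $n\Hel^2(P,P')\le1/9$, every test between $P^n$ and $P'^n$ errs with probability at least $1/3$ under one of them. In a finite class $\G$ with pairwise Hellinger distances at least $\eta$, maximum likelihood errs with probability at most $|\G|e^{-n\eta^2/2}$. For vector-valued $f$,
$$|\E_Pf-\E_{P'}f|^2\le2\Hel^2(P,P')\,(\E_P|f|^2+\E_{P'}|f|^2).$$

\textbf{(F2)} By Fano's inequality, a recoverable class has $\log|\G|\le2\,\mathbb{I}(\theta;S)+\log4$ under the uniform prior. If there are $\mathcal N$ laws such that every $\mathbb P_\theta$ has KL divergence at most $\eta$ to one of them, then $\mathbb{I}(\theta;S)\le\log\mathcal N+n\eta$ (Yang and Barron, 1999).

\textbf{(F3)} (Borsuk--Ulam.) An odd continuous map from the unit sphere of $\R^D$ to $\R^{D-1}$ has a zero.

\textbf{(F4)} (Cartan's estimate.) Let $f$ be holomorphic on the complex $\delta_0$-neighborhood of $[0,1]$, with $|f|\le e^A$ and $A\ge1$. Suppose $|f|\ge e^{-A}$ at some point within $\delta_0/2$ of $[0,1]$. Then for $\eta\in(0,1)$, we have $|f|\ge\exp(-C(\delta_0)A\log(2/\eta))$ on $[0,1]$ outside a set of measure $\eta$. This is the minimum modulus estimate of (Levin, 1996, Lecture 11), applied along a finite chain of discs.

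\subsubsection{Proof of Theorem~\ref{thm:lower}}

Let $h=\lceil d/2\rceil$, so that $h-1\ge d/4$ and $d-h\ge d/4$. Let $\Delta$ range over the unit sphere in the space of $(b_1,\dots,b_{h-1})$, which has dimension $D=(h-1)p$. The law of all layers under $\theta+\eps\Delta$ has density
$$\ell_\Delta=\exp(\eps\ip{\Delta}{\xi}-\eps^2/2)$$
with respect to their law under $\theta$, where $\xi_l=z_l-W_l\phi(z_{l-1})-b_l$.

The function $g_\Delta=\ell_\Delta-\ell_{-\Delta}$ is odd and $L^2$-continuous in $\Delta$, and $\|g_\Delta\|_4\le C\eps$. Take $m=\lceil D/2\rceil$. By (F3), some $g_\Delta$ lies in the subspace of Lemma~\ref{lem:key}. Put $\ell^\pm=\E[\ell_{\pm\Delta}\mid x,y]$. Jensen's inequality gives $\|1/\ell^+\|_4\le\|1/\ell_\Delta\|_4\le C$. By H\"older's inequality,
$$\Hel^2(\mathbb P_{\theta+\eps\Delta},\mathbb P_{\theta-\eps\Delta})\le\E\frac{(\ell^+-\ell^-)^2}{\ell^+}\le\|\ell^+-\ell^-\|_2\,\|g_\Delta\|_4\,\|1/\ell^+\|_4\le C\eps^2\big(Ce^{-cm^{1/r}}\big)^{d-h}.$$
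Since $m\ge dp/8$, this is at most $\frac19\eps^2\exp(-c\,d(dp)^{1/r})$ once $dp\ge C$. A decoder with error below $\eps$ identifies which of the two networks is the true one, so (F1) completes the proof. \qed

\subsubsection{Two supporting lemmas for Theorem~\ref{thm:upper}}

We use the notation of Section~\ref{sec:construction}. For a function of $t\in\mathbb C^r$, let $\|\cdot\|_*$ be its supremum on the unit polydisc. The first lemma separates lines, by a standard localized kernel.

\begin{lemma}\label{lem:angle}
There is $k_0\le CK$ such that, for $k_0\le k\le k_*:=k_0+4K+2$ and any vectors $w_v\in\R^r$,
$$\max_{v\in\mathcal V}|w_v|\le e^{CK}\|F\|_*,\qquad\text{where }F(t)=\sum_{v\in\mathcal V}\ip tv^k\ip t{w_v}.$$
\end{lemma}

\begin{proof}
For an integer $q$, let $\chi$ be the even polynomial of degree $k'=2r(q-1)$ with $\chi(\cos\vartheta)=(\sin q\vartheta/(q\sin\vartheta))^{2r}$. At most $Cj^{r-1}$ lines of $\mathcal V$ make an angle in $[jc/K,(j+1)c/K)$ with a given one. So if $q$ is a large enough multiple of $K$, the matrix $(\chi(\ip v{v'}))_{v,v'}$ has unit diagonal and off-diagonal row sums at most $1/2$. Apply its inverse to the forms $|x|^{k'}\chi(\ip vx/|x|)$. We obtain forms $P_v$ of degree $k'$, with coefficients at most $e^{CK}$, such that $P_v(v')=\mathbf 1\{v=v'\}$.

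Let $k_0=2k'$. For a unit vector $e$, put $P(x)=P_v(x)^2\ip vx^{k-k_0}\ip ex$, a form of degree $k+1$. Any such form satisfies
$$P(\nabla)\big[\ip t{v'}^k\ip tw\big]=k!\,\ip{\nabla P(v')}w .$$
Since $\nabla P(v')=0$ for $v'\ne v$, Cauchy's estimate gives $|\ip{\nabla P(v)}{w_v}|\le e^{CK}\|F\|_*$. For $e\perp v$ we have $\nabla P(v)=e$, which bounds the part of $w_v$ orthogonal to $v$. For $e=v$ we have $\ip{\nabla P(v)}v=k+1$ and $|\nabla P(v)|\le e^{CK}$, which bounds the rest.
\end{proof}

The second lemma separates scales on one line.

\begin{lemma}\label{lem:line}
Let $\rho\le1/50$ and $K'\le K$. Let $\ell_1,\dots,\ell_{K'}$ satisfy $\ell_1\ge\rho^d$ and $\ell_j\le\rho\ell_{j+1}$, and let $\tau_k\in[k,k+1]$. For vectors $A_j,B_j$ put $S_k=\sum_j\ell_j^k(A_j+\tau_kB_j)$. Then
$$\max_j(|A_j|+|B_j|)\le Ck_*\,\rho^{-dk_*}\max_{k_0\le k\le k_*}|S_k| .$$
\end{lemma}

\begin{proof}
Put $k_j=k_0+4j$ and $x_j=\max_{k\in\{k_j,k_j+2\}}|A_j+\tau_kB_j|$. Then $|B_j|\le2x_j$ and $|A_j|\le Ck_*x_j$. For $i\ne j$ and $k\in\{k_i,k_i+2\}$, it follows that $|A_j+\tau_kB_j|\le11|i-j|\,x_j$.

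Define weights $\omega_1=1$ and $\omega_{j+1}=\omega_j(\ell_j/\ell_{j+1})^{k_j+3}\le1$. Then
$$\frac{\omega_{j+1}\ell_{j+1}^k}{\omega_j\ell_j^k}=\Big(\frac{\ell_j}{\ell_{j+1}}\Big)^{k_j+3-k},$$
so $\omega_j\ell_j^k\le\rho^{|i-j|}\omega_i\ell_i^k$ for $k\in\{k_i,k_i+2\}$. Let $i$ attain $X=\max_jx_j/\omega_j$, and let $k$ attain $x_i$. Then
$$|S_k|\ge X\omega_i\ell_i^k\Big(1-22\sum_{j\ge1}j\rho^j\Big)\ge\tfrac12X\omega_i\ell_i^k\ge\tfrac12X\ell_1^k .$$
Since $x_j\le X$ for all $j$, the claim follows.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}

Condition on $y=1$, and let $\M(t)=\E e^{\ip tx}$. A dot denotes the derivative at $\theta^*$ in a fixed unit direction $\dot\theta$. We show that $\|\dot\M\|_*\ge e^{-\beta^2}$. Constants $C$ in Steps 1--4 do not depend on $C_0$. Since $K\le d$, a large $C_0$ gives $\beta\ge k_*+1$ and $\beta^2\ge d$.

\emph{Step 1: one correction per neuron.} For $\theta$ near $\theta^*$, run the network with the identity activation. Call its output $x^{\rm lin}$, and let $\mu_l,\Sigma_l$ be the mean and covariance of layer $l$. Put $G_l=W_d\cdots W_{l+1}$. Write the value of the hidden neuron $\nu=(l,i)$, $0\le l<d$, as $\sigma_\nu(\beta_\nu+\zeta_\nu)$ with $\zeta_\nu\sim N(0,1)$. Define
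$$a_\nu=\sigma_\nu G_le_i,\qquad c_\nu=\operatorname{Cov}(x^{\rm lin},\zeta_\nu)=G_l\Sigma_le_i/\sigma_\nu .$$
At $\theta^*$ we have $\beta_\nu=\beta$ and $a_\nu=c_\nu=\sigma_l\rho^{d-l}O_le_i$.

If only $\nu$ is rectified, the output is $x^\nu=x^{\rm lin}+a_\nu(-\beta_\nu-\zeta_\nu)^+$. Let $q(t)=\log\E e^{\ip t{x^{\rm lin}}}$, a quadratic polynomial, and let $Q$ be the Gaussian upper tail function. Exponential tilting gives $\E e^{\ip t{x^\nu}}=e^{q}(1+\Psi_\nu)$, where
$$\Psi_\nu=\Psi\big(\beta_\nu+\ip t{c_\nu},\ip t{a_\nu}\big),\qquad\Psi(u,v)=e^{-uv+v^2/2}Q(u-v)-Q(u).$$
Therefore
\begin{equation}\label{eq:expand}
\M=e^q\Big(1+\sum_\nu\Psi_\nu\Big)+\E\mathcal R,\qquad \mathcal R=e^{\ip tx}-e^{\ip t{x^{\rm lin}}}-\sum_\nu\big(e^{\ip t{x^\nu}}-e^{\ip t{x^{\rm lin}}}\big).
\end{equation}

\emph{Step 2: the remainder.} Call the noise \emph{good} if, at $\theta^*$, all $\zeta_\nu>-2\beta$ and at most one $\zeta_\nu\le-0.9\beta$. Rectifying that one neuron changes later neurons by at most $\rho\sigma_\nu\beta<0.1\beta$, so all other neurons stay strictly positive. Thus, for good noise, $\mathcal R$ vanishes in a neighborhood of $\theta^*$.

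Distinct $\zeta_\nu$ have correlation at most $\rho$. A union bound over single variables and sums of two shows that the noise is bad with probability at most $2(dr)^2e^{-0.81\beta^2/(1+\rho)}$.

At $\theta^*$, each of $x,x^{\rm lin},x^\nu$ has norm at most $\sum_l\rho^{d-l}|\xi_l|$, and its derivative has $L^{20}$ norm at most $C\beta$. These outputs are locally Lipschitz in $\theta$ and almost surely differentiable at $\theta^*$, so dominated convergence lets us differentiate under the expectation. We get $\|\dot{\mathcal R}\|_{10}\le Cd\beta$ on the polydisc. H\"older's inequality then gives $\|\E\dot{\mathcal R}\|_*\le e^{-0.6\beta^2}$ for large $\beta$.

\emph{Step 3: separating the neurons.} Write $y_\nu=\ip t{c_\nu}$. Differentiating $\Psi$ at $u-v=\beta$ gives
\begin{equation}\label{eq:psidot}
\dot\Psi_\nu=-Q(\beta)\,e^{-\beta y_\nu-y_\nu^2/2}\big[\ip t{A_\nu}+y_\nu\ip t{\dot c_\nu}\big],\qquad A_\nu=\dot\beta_\nu c_\nu-\Big(\frac{\gamma(\beta)}{Q(\beta)}-\beta\Big)\dot a_\nu,
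\end{equation}
where $0<\gamma(\beta)/Q(\beta)-\beta<1$. By contraction, $|\dot a_\nu|,|\dot c_\nu|,|\dot\beta_\nu|\le C\beta$. Hence $\sum_\nu(\|\Psi_\nu\|_*+\|\dot\Psi_\nu\|_*)\le e^{-\beta^2/2+C\beta}$. Also $\|q\|_*\le C$. Differentiate \eqref{eq:expand}. This gives the first bound below, and inserting that bound into the term $\dot q\sum_\nu\Psi_\nu$ gives the second:
\begin{equation}\label{eq:eta}
\|\dot q\|_*\le C\|\dot\M\|_*+e^{-\beta^2/2+C\beta},\qquad
\Big\|\dot q+\sum_\nu\dot\Psi_\nu\Big\|_*\le\eta:=C\big(\|\dot\M\|_*+e^{-0.6\beta^2}\big).
\end{equation}

Now $e^{-\beta y-y^2/2}=\sum_kh_ky^k$ with $h_k=(-1)^k\He_k(\beta)/k!$. The recursion $\He_k=\beta\He_{k-1}-(k-1)\He_{k-2}$ shows inductively that $\He_k(\beta)/\He_{k-1}(\beta)\in[\beta-1,\beta]$ for $k\le k_*$. So $|h_k|\ge1$, and $\tau_k:=-\beta h_{k-1}/h_k$ lies in $[k,k+1]$. Put $B_\nu=-\dot c_\nu/\beta$. For $k\ge2$, the part of $\dot q+\sum_\nu\dot\Psi_\nu$ that is homogeneous of degree $k+1$ is
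$$-Q(\beta)\,h_k\sum_\nu\ip t{c_\nu}^k\ip t{A_\nu+\tau_kB_\nu},$$
and its norm is at most $\eta$.

Each $c_\nu$ is a positive multiple of some $v\in\mathcal V$. Each $v$ is used at most $K$ times, with lengths that satisfy the hypothesis of Lemma~\ref{lem:line}. Lemmas~\ref{lem:angle} and~\ref{lem:line} therefore give
\begin{equation}\label{eq:neurons}
\max_\nu\big(|A_\nu|+|\dot c_\nu|\big)\le\beta\,e^{CKd}\,\eta/Q(\beta).
\end{equation}

\emph{Step 4: back to the parameters.} Put $E_l=G_l^{-1}\dot G_l$, with $E_d=0$, and let $E=\max_l|E_l|$. We have $\Sigma_l=\sum_{j\le l}P_{lj}P_{lj}^\top$ with $P_{lj}=G_l^{-1}G_j$. Since $\dot P_{lj}=P_{lj}E_j-E_lP_{lj}$,
$$|\dot\Sigma_l|\le4E\sum_{j\ge1}\rho^{2j}\le E/2 .$$
The matrix with columns $c_{(l,i)}$ is $\Gamma_l=G_l\Sigma_l\diag(\Sigma_l)^{-1/2}$, and
$$G_l^{-1}\dot\Gamma_l=\sigma_lE_l+\big(\dot\Sigma_l-\tfrac12\diag\dot\Sigma_l\big)/\sigma_l .$$
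It follows that $E\le2\max_l|G_l^{-1}\dot\Gamma_l|\le C\rho^{-d}\max_\nu|\dot c_\nu|$.

The quantities $\dot W_l=W_lE_{l-1}-E_lW_l$, $\dot\sigma_\nu$ and $\dot a_\nu$ are at most $CE$ in norm. By \eqref{eq:psidot}, $|\dot\beta_\nu|\le\rho^{-d}(|A_\nu|+CE)$. This controls the derivatives of the hidden means $\sigma_\nu\beta_\nu$, while $|\dot\mu_d|\le C\|\dot q\|_*$. Finally, $w_0=\mu_0$ and $b_l=\mu_l-W_l\mu_{l-1}$. Combining these facts with \eqref{eq:eta}, \eqref{eq:neurons} and $1/Q(\beta)\le C\beta e^{\beta^2/2}$ yields
$$1=|\dot\theta|\le e^{CKd}\beta^3\big(e^{\beta^2/2}\|\dot\M\|_*+e^{-0.1\beta^2}\big).$$
For large $C_0$ the second term contributes at most $1/2$, and so $\|\dot\M\|_*\ge e^{-\beta^2}$.

\emph{Conclusion.} On the polydisc, $\E|e^{\ip tx}|^2\le C$ near $\theta^*$. Since $\dot\M(t)$ is the expectation of $e^{\ip tx}$ times the score, $\|\dot\M\|_*^2\le C\,\dot\theta^\top\Fi(\theta^*)\dot\theta$. This proves the eigenvalue bound. For small $\eps$, the inequality in (F1) gives $\Hel(\mathbb P_{\theta^*+\eps\Delta},\mathbb P_{\theta^*-\eps\Delta})\ge c\,\eps e^{-\beta^2}$, and maximum likelihood is the required test. \qed

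\subsubsection{Proof of Theorem~\ref{thm:spectrum}}

\emph{Part (a).} In a unit direction $\dot\theta$, the score of the complete data is
$$g=\ip{y\dot w_0}{\xi_0}+\sum_l\ip{\dot W_l\phi(z_{l-1})+\dot b_l}{\xi_l},$$
and $\dot\theta^\top\Fi(\theta)\dot\theta=\|\E[g\mid x,y]\|_2^2$. The terms of $g$ are martingale differences, and the moments of $z_l$ are bounded uniformly in $l$. Burkholder's inequality gives $\|g\|_4\le C$. So $\lambda_1\le C$, and we may assume that $j$ is large.

Put $k+1=\lfloor j/(2p^2+2p)\rfloor\le d$, $h=d-k$ and $m=\lceil j/4\rceil$. Require that $\dot\theta$ vanish in layers $h,\dots,d$ and that $g$ lie in the subspace of Lemma~\ref{lem:key}. These are fewer than $j$ linear conditions on $\dot\theta$. By the Courant--Fischer theorem,
$$\lambda_j\le C\big(Ce^{-cm^{1/r}}\big)^{2k}\le C\exp(-cj^{1+1/r}).$$

\emph{Part (b).} Fix $j<d/2$, and put $m=2j$ and $A=m^{2+1/r}$. Condition on all but the last $m+1$ layers. The remaining parameters $\vartheta=(X_l,Y_l,b_l)_l$ are uniform in a convex set $\Theta$ of dimension at most $Cm$. Keep the directions and the polynomials $H$ of Lemma~\ref{lem:det} fixed, and regard $\J$ as a function of $\vartheta$.

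An entry of $\J$ is an integral of a polynomial in $H$ times a score against the joint density of the layers. Let each block of $\vartheta$ be complex and within a small constant $\delta_1$ of its range. The modulus of the joint density is then the density of a real network with weight norms at most $(1+\rho)/2$, multiplied by
$$\exp\Big(\tfrac12\sum_l\big|\operatorname{Im}(W_l\phi(z_{l-1})+b_l)\big|^2\Big)\le\exp\Big(C\delta_1^2\sum_l(1+|z_{l-1}|^2)\Big).$$
The sums run over the last $m+1$ layers. By contraction, $\sum_l|z_{l-1}|^2\le C(m+|z|^2+\sum_l|\xi_l|^2)$, where $z$ is the uniformly sub-Gaussian input to these layers. So for small $\delta_1$ the factor above has $L^2$ norm at most $C^m$. Also $\|\,|H(x)|\,\|_4\le\exp(Cm^{1/r}\log(2m))$. Hence $\J$ is holomorphic on this neighborhood, and there
\begin{equation}\label{eq:Jbound}
\|\J\|\le e^{CA/m},\qquad|\det\J|\le e^{CA}.
\end{equation}

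The networks of Lemma~\ref{lem:det} with $\eps=\rho s$, $s\in[0,1]$, form a segment in $\Theta$. By that lemma and Cauchy's estimate, $|\det\J|\ge e^{-CA}$ somewhere on a small circle of constant radius around $s=0$. By (F4), some real point $\vartheta^*$ of the segment has
\begin{equation}\label{eq:goodpoint}
|\det\J(\vartheta^*)|\ge e^{-CA}.
\end{equation}

Write a uniform point of $\Theta$ as $\vartheta^*+s(\vartheta_1-\vartheta^*)$, where $\vartheta_1$ is the end of the ray from $\vartheta^*$. Given $\vartheta_1$, the density of $s$ is at most $\dim\Theta\le Cm$. Apply (F4) on each ray. With probability at least $1-\delta/(2j^2)$,
$$|\det\J|\ge\exp(-CA\log(2j/\delta)).$$
Since $|\det\J|\le s_1(\J)^{j-1}s_j(\J)^{j+1}$, \eqref{eq:Jbound} gives $s_j(\J)\ge\exp(-Cj^{1+1/r}\log(2j/\delta))$.

For $\Delta$ in the span of our directions, the Cauchy--Schwarz inequality gives
$$|\J\Delta|^2\le2\,\E\big[|H(x)|^2\mid y=1\big]\ \Delta^\top\Fi(\theta)\Delta .$$
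So $\lambda_j$ obeys the claimed bound. A union bound over $j$ finishes the proof. \qed

\subsubsection{Proof of Theorem~\ref{thm:capacity}}

Put $L=\log n$. By (F2), it suffices to bound the mutual information from above and to exhibit a large recoverable class.

\emph{Upper bound.} We first cover $\{\mathbb P_\theta:\theta\in\F_d\}$ in total variation at radius $Cn^{-2}$. Let $k=\lceil L^{r/(r+1)}\rceil$. Round the parameters of $O(k)$ layers to an $n^{-3}$-net of their allowed values. The KL divergence between the two complete-data laws is $O(kn^{-6})$, so the total variation is $O(n^{-2})$. If $d\le k+1$, round all parameters. This gives a cover of log-size $CdL$.

Otherwise let $h=d-k$, and round layers $h,\dots,d$, with $e^{CkL}$ possible outcomes. Fix one outcome and start the centering at $\bar v_h=0$. The operator $T=T_d\cdots T_{h+1}$ is then fixed. The vector $u_h$ is sub-Gaussian uniformly over $\F_d$. So for small $a$, the density of $v_h$ given either label lies in a ball of radius $C$ in $\Hs$.

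By \eqref{eq:horn}, $s_1(T)\le C^k$, and $s_m(T)\le n^{-2}$ for some $m\le CL^{r/(r+1)}$. The image of the ball is thus within $Cn^{-2}$ of a ball of radius $C^{k+1}$ in dimension $m-1$. It has a $Cn^{-2}$-net of log-size $Cm(k+L)$. The norm of $\Hs$ dominates the $L^1$ norm. In both cases we obtain a cover of log-size $CL\min\{d,L^{r/(r+1)}\}$, and after doubling the radius its centers lie in the class.

Each conditional density $f$ of $x$ is a mixture of unit Gaussians whose centers have bounded moments. Jensen's inequality gives $|\log f(x)|\le C(1+|x|^2)$. For two such densities,
$$\mathbb{KL}(f\|f')\le\int(f-f')\log\frac f{f'}\le\Big(\int|f-f'|\Big)^{1/2}\Big(\int(f+f')\log^2\frac f{f'}\Big)^{1/2}\le C\Big(\int|f-f'|\Big)^{1/2}.$$
So the cover has KL radius $C/n$, and (F2) gives the upper bound.

\emph{Lower bound.} If $d\le2$, set the weights to zero and let one coordinate of $b_d$ range over a grid of spacing $n^{-1/4}$ in $[0,1]$. This class is recoverable by (F1).

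Let $d\ge3$ and $j=\min\{\lfloor(d-1)/2\rfloor,\lfloor c_1L^{r/(r+1)}\rfloor\}$. Take the network $\vartheta^*$ of \eqref{eq:goodpoint} with $m=2j$, and set all earlier parameters to zero. Its biases are zero. Put $\Xi=\exp(Cj^{1+1/r})$ with $C$ large, and then choose $c_1$ so small that $\Xi\le n^{1/40}$.

By \eqref{eq:Jbound} and \eqref{eq:goodpoint}, there is a $j$-dimensional space $V$ of bias directions on which $|\J\Delta|\ge|\Delta|/\Xi$. For $b\in V$ with $|b|\le1$, let $\bar H(b)=\E_b[H(x)\mid y=1]$. Its second derivative in unit directions $\Delta,\Delta'$ is
$$\E_b\big[H(x)\,(\ip\Delta\xi\ip{\Delta'}\xi-\ip\Delta{\Delta'})\mid y=1\big].$$
Both its norm and $\E_b[|H(x)|^2\mid y=1]$ are at most $\Xi$. On the ball of radius $\Xi^{-2}/2$ in $V$, it follows that $|\bar H(b)-\bar H(b')|\ge|b-b'|/(2\Xi)$. By (F1),
$$\Hel(\mathbb P_b,\mathbb P_{b'})\ge|b-b'|/(6\Xi^2).$$

Let $\G\subseteq\F_d$ be a maximal $n^{-1/10}$-separated subset of this ball. Then $(n^{1/20}/2)^j\le|\G|\le n^j$, and its pairwise Hellinger distances are at least $n^{-3/20}/6$. Maximum likelihood errs with probability at most $n^j\exp(-n^{0.7}/72)$, which is below $1/2$ for $n\ge C$. Hence $\G$ is recoverable, and $\log|\G|\ge cjL$. \qed

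\end{document}
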